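# Exactness of the Han–Mangasarian Penalty Function by Weak Duality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian showed that a quadratic penalty on the equality constraint of the Wolfe dual is exact for a finite parameter when the Hessian of the Lagrangian is positive definite. Their local and global exactness theorems are derived here, with the original hypotheses and thresholds, from one weak duality inequality. The proof of local maximality uses only Taylor's formula and a completed square. It also shows that, above the threshold, the maximum is strict exactly when the Lagrange multiplier is unique. For a positive definite quadratic program with a strictly feasible point, the same inequality bounds the iterates of their successive overrelaxation (SOR) method without a rank assumption.

AMS Subject Classifications: 90C30, 90C20, 90C46

Key Words: Exact penalty functions, Wolfe dual, weak duality, SOR methods

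## 1. Introduction

A quadratic penalty ordinarily recovers a constrained optimum only as its parameter tends to infinity. Han and Mangasarian [2] found that the Wolfe dual [12] is an exception. If $L$ is the Lagrangian of an inequality constrained problem, they maximize $L-\frac{\gamma}{2}\|\nabla_xL\|^2$ jointly in the variables and the nonnegative multipliers. Their main result, Theorems 1 to 4 of [2], is that a finite $\gamma$ suffices. Its central assertion is that a Karush-Kuhn-Tucker (KKT) point is a strict local maximum if the active gradients are linearly independent and the eigenvalues of $\nabla_{xx}L$ there exceed $1/\gamma>0$.

The proof in [2] computes the Hessian of the penalty function and shows, in two cases, that a submatrix is negative definite. It then divides the constraints into three classes and invokes the second order sufficiency theorem. We give a proof that needs none of these steps.

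The idea can be seen on a problem without constraints. If the eigenvalues of $\nabla^2f$ are everywhere at least $\mu>0$, and $\gamma\ge1/\mu$, then

$$f(y)\ \ge\ f(x)+\nabla f(x)^T(y-x)+\frac{\mu}{2}\|y-x\|^2\ \ge\ f(x)-\frac{\gamma}{2}\|\nabla f(x)\|^2 .$$

Thus every value of the penalty function is a lower bound for $f$. Now replace $f$ by $L(\cdot,u)$ and work near a KKT point $(\bar x,\bar u)$. The penalty function is then at most $L(\bar x,u)\le f(\bar x)$, and $f(\bar x)$ is its value at $(\bar x,\bar u)$. This is local maximality, and strictness is read off from the case of equality.

The inequality just displayed is standard; see Polyak [10] and [1, Section 9.1.2]. Our use of it follows Wolfe's proof of weak duality [12], and a square is also completed in [2], though only within the Hessian. For fixed $u$ the penalty function is a special case of the forward-backward envelope [9,11], which Hu, Toh, Wang and Xiao [3] apply to minimax problems. The closest recent work is that of Ma, Xiao and Zhang [6]. They add a squared gradient term to a minimax objective that is strongly concave in the inner variable. With the same threshold as in [2], they show that stationary points, local and global solutions, and second order conditions are preserved. Our contribution is the direct comparison with $L(\bar x,u)$ and its equality case. This requires no inner optimization problem, no convexity of the data and no second order optimality condition.

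Section 2 proves Theorems 1 to 4 of [2] under the same numbers. The first is a comparison of definitions, for which we keep the original argument. The other three follow from one lemma, and the main saving is in Theorem 3. Section 3 applies the lemma to the longest proof in [2], that of the boundedness of the SOR iterates, where it replaces a recession argument and a theorem of the alternative. No result from the references is assumed.

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\nabla g$ is the $m\times n$ Jacobian of $g:R^n\to R^m$. The $j$th row of a matrix $M$ is $M_j$. For symmetric $M$, we write $M\succeq\mu I$ when all its eigenvalues are at least $\mu$. A function is twice continuously differentiable at a point if it is twice differentiable nearby and its second derivatives are continuous at that point.

## 2. The Nonlinear Programming Problem

Let $f:R^n\to R$, $g:R^n\to R^m$ and $L(x,u):=f(x)+u^Tg(x)$. The primal problem and its Wolfe dual are

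$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0, \tag{1}$$

$$\text{maximize } L(x,u)\quad\text{subject to } \nabla_xL(x,u)=0,\ u\ge0. \tag{2}$$

The penalty function and penalty problem of [2] are

$$\theta(x,u,\gamma):=L(x,u)-\frac{\gamma}{2}\|\nabla_xL(x,u)\|^2, \tag{3}$$

$$\text{maximize } \theta(x,u,\gamma)\quad\text{subject to } u\ge0. \tag{4}$$

For a feasible point $\bar x$ of (1), define the convex set of multipliers

$$U(\bar x):=\{u\ge0\mid \nabla_xL(\bar x,u)=0,\ u^Tg(\bar x)=0\}.$$

A KKT point of (1) is a pair $(\bar x,\bar u)$ with $\bar x$ feasible and $\bar u\in U(\bar x)$. At such a point $\theta(\bar x,\bar u,\gamma)=f(\bar x)$. A stationary point of (2) or (4) is a point that satisfies the KKT conditions of that problem.

**Theorem 1** (Stationary points)

Let $f$ and $g$ be twice continuously differentiable at $\bar x$. A KKT point $(\bar x,\bar u)$ of (1) is stationary for (2), and for (4) with any $\gamma$. Conversely, $(\bar x,\bar u)$ is a KKT point of (1) if either

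(a) it is stationary for (2) and $\nabla_{xx}L(\bar x,\bar u)$ is nonsingular, or

(b) it is stationary for (4) and $I-\gamma\nabla_{xx}L(\bar x,\bar u)$ is nonsingular.

**Proof**

Put $r=\nabla_xL(\bar x,\bar u)$, $C=\nabla_{xx}L(\bar x,\bar u)$ and $A=\nabla g(\bar x)$. Consider the system

$$r=Cv,\qquad g(\bar x)-Av\le0,\qquad \bar u^T(g(\bar x)-Av)=0,\qquad \bar u\ge0. \tag{5}$$

The KKT conditions of (1) are (5) with $v=0$. Those of (2) are $r=0$ together with (5) for some $v$. Those of (4) are (5) with $v=\gamma r$. The first set of conditions gives $r=0$ and so implies the other two. In case (a), $Cv=0$ gives $v=0$. In case (b), $(I-\gamma C)r=0$ gives $v=\gamma r=0$. □

The remaining results rest on the following inequality, which places no sign restriction on $u$.

**Lemma 1** (Weak duality with a remainder)

Let $\mu>0$, $\gamma\ge1/\mu$ and $u\in R^m$. Let $f$ and $g$ be twice differentiable near the segment from $x$ to $y$, and let $\nabla_{xx}L(\cdot,u)\succeq\mu I$ on that segment. Then

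$$\theta(x,u,\gamma)+\Delta\ \le\ L(y,u), \tag{6}$$

where

$$\Delta:=\frac12\Big(\mu-\frac1\gamma\Big)\|y-x\|^2+\frac1{2\gamma}\|y-x+\gamma\nabla_xL(x,u)\|^2\ \ge\ 0 .$$

If $\gamma>1/\mu$, then $\Delta=0$ only when $x=y$ and $\nabla_xL(x,u)=0$.

**Proof**

Taylor's formula gives

$$L(y,u)\ge L(x,u)+\nabla_xL(x,u)^T(y-x)+\frac\mu2\|y-x\|^2 .$$

Expanding the second square in $\Delta$ shows that the right side equals $\theta(x,u,\gamma)+\Delta$. If $\gamma>1/\mu$, both squares have positive coefficients, which gives the last assertion. □

Applied to a quadratic model of (1), the lemma determines the sign of the Hessian of $\theta$ with respect to $(x,u)$.

**Theorem 2** (Sign of the Hessian)

Let $(\bar x,\bar u)$ be a KKT point of (1), with $f$ and $g$ twice continuously differentiable at $\bar x$. Suppose that the least eigenvalue $\bar\rho$ of $\nabla_{xx}L(\bar x,\bar u)$ is positive. If $\gamma\ge1/\bar\rho$, then $(\bar x,\bar u)$ is stationary for (4), and $\nabla^2\theta(\bar x,\bar u,\gamma)$ exists and is negative semidefinite. It is negative definite if $\gamma>1/\bar\rho$ and the rows of $\nabla g(\bar x)$ are linearly independent.

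**Proof**

Stationarity follows from Theorem 1, and we keep the notation $C$, $A$ of its proof. We have $\nabla\theta=\nabla L-\gamma N^T\nabla_xL$, where $N=[\nabla_{xx}L\ \ \nabla g^T]$ is the Jacobian of $\nabla_xL$. At $(\bar x,\bar u)$ the factor $N$ is continuous, while $\nabla_xL$ is differentiable and vanishes. Hence $\nabla\theta$ has the derivative $\nabla^2L-\gamma N^TN$ there. Half of its quadratic form is

$$Q(s,w)=\frac12s^TCs+w^TAs-\frac\gamma2\|Cs+A^Tw\|^2 .$$

This is the penalty function (3) for minimizing $\frac12s^TCs$ subject to $As\le0$. Lemma 1 for that problem, with $y=0$ and $\mu=\bar\rho$, gives $Q\le-\Delta\le0$. If $\gamma>1/\bar\rho$, then $Q(s,w)=0$ forces $s=0$ and $A^Tw=0$. Independence of the rows of $A$ then gives $w=0$. □

We come to the central result. Its proof uses neither of the preceding theorems and never differentiates $\theta$.

**Theorem 3** (Local exactness)

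Let $(\bar x,\bar u)$ be a KKT point of (1), with $f$ and $g$ twice continuously differentiable at $\bar x$. Let $\nabla_{xx}L(\bar x,\bar u)$ have least eigenvalue $\bar\rho>0$, and let $\gamma>1/\bar\rho$. Then $(\bar x,\bar u)$ is a local maximum of (4). It is strict if and only if $U(\bar x)=\{\bar u\}$. In particular, it is strict if the gradients $\nabla g_j(\bar x)$ with $g_j(\bar x)=0$ are linearly independent.

**Proof**

Choose $\mu$ with $1/\gamma<\mu<\bar\rho$. By continuity, $\nabla_{xx}L\succeq\mu I$ on some open ball $B$ centered at $(\bar x,\bar u)$. Let $(x,u)\in B$ with $u\ge0$. The segment from $(x,u)$ to $(\bar x,u)$ lies in $B$, so Lemma 1 with $y=\bar x$ gives

$$\theta(x,u,\gamma)+\Delta\ \le\ f(\bar x)+u^Tg(\bar x)\ \le\ f(\bar x)\ =\ \theta(\bar x,\bar u,\gamma). \tag{7}$$

Thus $(\bar x,\bar u)$ is a local maximum.

If $\theta(x,u,\gamma)=f(\bar x)$, then (7) forces $\Delta=0$ and $u^Tg(\bar x)=0$, so that $x=\bar x$ and $u\in U(\bar x)$. Conversely, $\theta=f(\bar x)$ throughout $\{\bar x\}\times U(\bar x)$. The maximum is therefore strict exactly when $\bar u$ is isolated in the convex set $U(\bar x)$, that is, when $U(\bar x)=\{\bar u\}$.

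Finally, a multiplier vanishes on the inactive constraints and expresses $-\nabla f(\bar x)$ as a combination of the active gradients. It is unique if these are independent. □

**Remark 1**

Uniqueness of the multiplier, which is characterized in [4], is weaker than the independence assumed in [2]. For $f(x)=\frac12x^2$ and $g(x)=(x,x)^T$ we have $U(0)=\{0\}$, although the two active gradients coincide.

The strict inequality on $\gamma$ cannot be relaxed. For $f(x)=\frac12x^2+\frac13x^3$ and $g(x)=x-1$, the origin is a KKT point with $\bar\rho=1$. Yet $\theta(x,0,1)=-\frac23x^3-\frac12x^4$ is positive for small $x<0$.

Under convexity the ball $B$ is not needed.

**Theorem 4** (Global exactness)

Let $f$ and the components of $g$ be convex and twice continuously differentiable on $R^n$. Suppose that $\nabla^2f\succeq\nu I$ everywhere, with $\nu>0$, and that $\gamma>1/\nu$. If $(\bar x,\bar u)$ is a stationary point of (4), then $\bar x$ is the unique solution of (1) and so does not depend on $\gamma$. Moreover, $(\bar x,\bar u)$ solves (2) and (4), and the set of global solutions of (4) is $\{\bar x\}\times U(\bar x)$.

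**Proof**

For all $x$ and all $u\ge0$ we have $\nabla_{xx}L(x,u)\succeq\nu I$. Hence $(\bar x,\bar u)$ is a KKT point by Theorem 1(b), and Lemma 1 applies with $\mu=\nu$ whenever $u\ge0$. For feasible $y\ne\bar x$ it gives

$$f(\bar x)=\theta(\bar x,\bar u,\gamma)<L(y,\bar u)\le f(y),$$

so $\bar x$ is the unique solution of (1). Also, (7) and its equality case now hold for all $x$ and all $u\ge0$, which identifies the solutions of (4). The feasible set of (2) contains $(\bar x,\bar u)$, and $\theta=L$ on it. So $(\bar x,\bar u)$ solves (2) as well. □

## 3. The Positive Definite Quadratic Programming Problem

We now take (1) to be

$$\text{minimize } f(x)=\frac12x^TCx+d^Tx\quad\text{subject to } Ax\le b, \tag{8}$$

where $C$ is symmetric with least eigenvalue $\bar\rho>0$. As in the SOR method of [2], no row of $A$ is zero. Fix $\gamma>1/\bar\rho$, put $z=(x,u)$, and write the penalty function as

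$$\phi(z):=\frac12x^TCx+d^Tx+u^T(Ax-b)-\frac\gamma2\|Cx+d+A^Tu\|^2 .$$

The diagonal entries of $-\nabla^2\phi$ are

$$h_j=\gamma\|C_j\|^2-C_{jj}\quad(1\le j\le n),\qquad h_{n+j}=\gamma\|A_j\|^2\quad(1\le j\le m).$$

All are positive, because $\|C_j\|\ge C_{jj}\ge\bar\rho>1/\gamma$ and $A_j\ne0$. In this notation Algorithm 2 of [2] reads as follows.

**Algorithm 1** (SOR method of Han and Mangasarian)

Fix $\omega\in(0,2)$. Let $T_j$ be the map that changes only the $j$th coordinate of $z$. It replaces that coordinate by $z_j+\omega\,\partial_j\phi(z)/h_j$ if $j\le n$, and by the positive part of this number if $j>n$. From any $z^0=(x^0,u^0)$ with $u^0\ge0$, set

$$z^{i+1}=Tz^i,\qquad T:=T_{n+m}\circ\cdots\circ T_1 .$$

Theorem 8 of [2] assumes either that $A$ has independent columns and $A\hat x<b$ for some $\hat x$, or that $A$ has independent rows. Independent rows also supply such an $\hat x$, since $A$ is then onto. The next theorem therefore contains both cases. The ascent argument in its proof is the usual one for SOR [7]. Bounding a dual level set by means of a strictly feasible point is also a classical device; see [8].

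**Theorem 5** (Boundedness and convergence of the SOR iterates)

Under the assumptions of this section, let $A\hat x<b$ for some $\hat x$. Then the sequence $\{(x^i,u^i)\}$ of Algorithm 1 is bounded, and $x^i$ converges to the unique solution of (8).

**Proof**

Let $u\ge0$, and let $t$ be the change that $T_j$ makes in $z_j$. Since $t$ lies between $0$ and $\omega\,\partial_j\phi(z)/h_j$, we have

$$\phi(T_jz)-\phi(z)=t\,\partial_j\phi(z)-\frac{h_j}2t^2\ \ge\ h_j\Big(\frac1\omega-\frac12\Big)t^2. \tag{9}$$

So $\phi(z^i)$ is nondecreasing. Lemma 1 with $y=\hat x$ and $\mu=\bar\rho$ now gives

$$\frac12\Big(\bar\rho-\frac1\gamma\Big)\|x^i-\hat x\|^2+(b-A\hat x)^Tu^i\ \le\ f(\hat x)-\phi(z^i)\ \le\ f(\hat x)-\phi(z^0). \tag{10}$$

Because $b-A\hat x>0$ and $u^i\ge0$, this bounds both $x^i$ and $u^i$.

Let $\tilde z=(\tilde x,\tilde u)$ be an accumulation point. Continuity of $T$ and $\phi$ gives $\phi(T\tilde z)=\lim\phi(z^i)=\phi(\tilde z)$. By (9), each step of the sweep from $\tilde z$ is zero, so $T_j\tilde z=\tilde z$ for all $j$. These equations say that

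$$\nabla_x\phi(\tilde z)=0,\qquad \nabla_u\phi(\tilde z)\le0,\qquad \tilde u^T\nabla_u\phi(\tilde z)=0,\qquad \tilde u\ge0 .$$

Thus $\tilde z$ is stationary for (4), and by Theorem 4, $\tilde x$ is the unique solution of (8). The bounded sequence $\{x^i\}$ has no other accumulation point, so it converges to $\tilde x$. □

**Remark 2**

By a much longer analysis, Luo and Tseng [5] proved convergence of SOR for solvable symmetric positive semidefinite linear complementarity problems, with no strict feasibility assumption. The interest of Theorem 5 lies in its short proof and in the explicit bound (10).
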